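# One Lossy Line Permits Arbitrarily Small Sustained Oscillations in Networks of Three or More Filtered Droop Inverters

Claude

*Autonomous unpublished manuscript*

## Abstract

A radial microgrid without critical lines is small-signal stable for all droop gains and filter time constants, whether or not it has losses. This paper asks whether such tuning-independent guarantees hold for the nonlinear dynamics. We consider connected networks with at least three buses, a filtered droop inverter at every bus, constant voltage magnitudes, and no critical lines. We prove three results. (1) If any line is lossy, then suitable filters, with gains arbitrarily close to any prescribed ones, admit a sustained oscillation arbitrarily close to the equilibrium. Energy functions therefore exist on a tuning-independent neighborhood if and only if the network is lossless. (2) In a radial network, except possibly at one value of the lossy line's angle, suitable gains and filters make such oscillations exponentially stable. (3) In a radial network with a lightly loaded lossy terminal line, fixed gains, and filter constants at most $T$, the worst-case radius of attraction has exact order $T^{-1/2}$ as $T\to\infty$.

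## 1 Introduction

The inverters of an islanded microgrid commonly share load through frequency droop. Each controller filters its power measurement, and the filtered controller obeys the swing equation of a synchronous machine [2]. In a lossless network the classical energy function [3] certifies a region of attraction for every choice of gains and filters. The controllers can then be tuned without revisiting the stability analysis.

Distribution lines, however, are resistive. Al Maruf, Ostadijafari, Dubey and Roy [1] studied the combined effect of losses and filtering. They showed that filtering can destabilize a lossy mesh. They also showed that a lossy *radial* network without critical lines is small-signal stable for every filter, because a diagonal scaling turns its linearization into that of a lossless network. This suggests that radial networks might also inherit the nonlinear guarantees of lossless ones.

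Energy functions for lossy networks have a long history. Narasimhamurthi [4] and Chiang [5] showed that the classical function has no general extension to lossy systems. On the other hand, energy functions exist on compact sets when the losses are small enough for the given machine parameters [5], and local energy-like functions are constructed in [6]. Periodic solutions of particular lossy systems have been found by Hopf bifurcation, where the linearization loses stability [7–10]. Losses can also create additional synchronous states [11, 12] and rotating states [13]. These studies do not determine which lossy networks and operating points retain a tuning-independent guarantee. In particular, the radial equilibria of [1] never undergo a Hopf bifurcation.

We settle this question for connected networks with $n\ge3$ buses, an inverter at each bus, constant voltage magnitudes, and an equilibrium without critical lines. The contributions are as follows.

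*1) Exact Characterization.* One lossy line, however small its resistance, permits arbitrarily small sustained oscillations for suitable tunings (Theorem 2). This holds for every topology and every such equilibrium. Hence only lossless networks have energy functions on a tuning-independent neighborhood (Corollary 1).

*2) Attracting Oscillations.* In radial networks, apart from one exceptional line angle, the oscillation can be made exponentially stable and can attract a small angle disturbance. If the lossy line is lightly loaded, suitable tunings amplify an arbitrarily small disturbance into a permanent oscillation of fixed size (Theorem 3).

*3) Sharp Margin.* In radial networks with fixed gains and filter constants at most $T\ge1$, the radius of attraction is at least $cT^{-1/2}$. This order is attained if some lossy terminal line is lightly loaded (Theorem 4).

The main new ingredient is Lemma 2. It implies that, at certain high harmonics of a free swing, the two ends of a lossy line inject power in phase. The ends of a lossless line are always in antiphase. An inverter tuned to such a harmonic can gain energy together with the swinging inverter.

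We also use classical tools: singularity analysis [14], invariant manifolds [15], and Lyapunov–Schmidt reduction. The 1:2 resonance in Theorem 4 is an instance of the explosive interaction known from wave theory [16].

## 2 Modeling

### 2.1 Microgrid Network: Nonlinear Model

We use the model of [1] with an inverter at each of the $n\ge3$ buses of a connected network:

$$
D_iT_i\ddot\theta_i+D_i\dot\theta_i=P_i-\sum_{k\sim i}Y_{ik}\sin(\theta_i-\theta_k-\alpha_{ik}).
$$

Here $D_i>0$ is the reciprocal droop gain and $T_i>0$ is the filter time constant. A choice of all $D_i$ and $T_i$ is a *tuning*. The constant $Y_{ik}=Y_{ki}>0$ includes the voltage magnitudes, and $\alpha_{ik}=\alpha_{ki}=\arctan(R_{ik}/X_{ik})\in[0,\pi/2)$. A line is *lossy* if $\alpha_{ik}>0$.

Throughout, we fix an equilibrium $\theta^0$ with no critical lines in the sense of [1]. That is, the angles $\delta_{ik}=\theta_i^0-\theta_k^0$, taken modulo $2\pi$, satisfy $|\delta_{ik}|+\alpha_{ik}<\pi/2$. The deviation $x=\theta-\theta^0$ obeys

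$$
D_iT_i\ddot x_i+D_i\dot x_i+F_i(x)=0,\qquad F_i(x)=\sum_{k\sim i}f_{ik}(x_i-x_k), \tag{1}
$$

where

$$
f_{ik}(z)=w_{ik}[\sin z+\tau_{ik}(1-\cos z)],\quad w_{ik}=Y_{ik}\cos(\delta_{ik}-\alpha_{ik})>0,\quad \tau_{ik}=\tan(\alpha_{ik}-\delta_{ik}).
$$

Angles are taken modulo a common shift, and $|x|=\max_{i\sim k}|x_i-x_k|$. States are measured by

$$
\|(x,\dot x)\|^2=|x|^2+\sum_iD_iT_i\dot x_i^2 .
$$

A solution *converges* if this quantity tends to zero. A *sustained oscillation* is a solution whose angle differences and frequencies are periodic, with angle differences that are not all constant. Its *size* is $\max_t|x(t)|$.

We write $\langle\cdot\rangle$ for the average over a period, and $j=\sqrt{-1}$. The symbol $\asymp$ means equality up to positive constant factors.

### 2.2 Simplified Models for Stability Analysis

Expand $F(x)=Lx+Q(x,x)+O(|x|^3)$. Here $L$ is the directed Laplacian with weights $w_{ik}$, and

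$$
Q_i(u,v)=\tfrac12\sum_{k\sim i}w_{ik}\tau_{ik}(u_i-u_k)(v_i-v_k).
$$

Let $\kappa$ be a positive left null vector of $L$, and let $K=\operatorname{diag}(\kappa)$. For any positive vector $D$ we have $\kappa^TD>0$, so

$$
(y,s)\mapsto Ly-sD\quad\text{is invertible on }\{y_n=0\}\times\mathbb R. \tag{2}
$$

A cycle is *balanced* if the products of its weights in the two directions agree. The equilibrium is *balanced* if every cycle is, or equivalently if $KL$ is symmetric. Radial networks are always balanced, and balanced equilibria are exponentially stable for every tuning [1, Theorem 4]. At a balanced equilibrium,

$$
\kappa^TQ(u,u)=\tfrac12\sum_{\text{lines}}\kappa_iw_{ik}(\tau_{ik}+\tau_{ki})(u_i-u_k)^2. \tag{3}
$$

The factor $\tau_{ik}+\tau_{ki}$ is positive on lossy lines and zero on lossless ones.

We construct oscillations in a rescaled time.

**Lemma 1:** *Suppose that $x(t)$ is periodic and*

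$$
m_i\ddot x_i+\gamma D_i\dot x_i+F_i(x)=sD_i,\qquad i=1,\dots,n, \tag{4}
$$

*where $m_i>0$, $\gamma\ne0$ and $s\in\mathbb R$. Then $x(\gamma t)-st\mathbf 1$ solves (1) with $T_i=m_i/(\gamma^2D_i)$.*

**Proof:** Substitute into (1). Either sign of $\gamma$ is allowed. $\Box$

## 3 Nonlinear Stability Analysis

We first recall the lossless case. We then treat general lossy networks, and finally obtain sharper results for radial ones.

### 3.1 Stability Analysis of Lossless Microgrids

The following result is classical; see, for example, [3].

**Theorem 1:** *If all lines are lossless, there is $\rho>0$ such that, for every tuning, every solution with $\|(x(0),\dot x(0))\|<\rho$ converges.*

**Proof:** We have $F=\nabla U$, where $U=\sum_{\text{lines}}\int_0^{x_i-x_k}f_{ik}$. On a fixed neighborhood of zero, $U\asymp|x|^2$ and $x^TF(x)\asymp|x|^2$. The function $U+\frac12\sum_iD_iT_i\dot x_i^2$ has derivative $-\sum_iD_i\dot x_i^2$. LaSalle's principle gives the claim. $\Box$

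### 3.2 Stability Analysis of Lossy Microgrids

Our main result is a converse.

**Theorem 2:** *Suppose that at least one line is lossy. For every positive vector $D^*$ and every $\varepsilon>0$, there is a tuning with $\max_i|D_i-D_i^*|<\varepsilon$ for which (1) has a sustained oscillation with $|x(t)|<\varepsilon$ and $\max_i|\dot x_i(t)|<\varepsilon$ for all $t$.*

The proof uses four lemmas. An undamped bus swinging against fixed neighbors is a pendulum with constant torque, and the first lemma describes its harmonics.

**Lemma 2:** *Let $0<|p|<1$. Let $X(t)$ be a nonconstant periodic solution of $\ddot X+\sin X=p$ about $\arcsin p$, with $\dot X(0)=0$, angular frequency $\omega$, and energy $E=\frac12\dot X^2-\cos X-pX$. There are $\lambda>0$ and $\phi\in\mathbb R$ such that, for every real $\beta$, the coefficient of $\cos l\omega t$ in $\sin(X(t)+\beta)$ is*

$$
-8\omega^2\,l\,e^{-\lambda l}\,[\sin(l\phi-\beta)+o(1)],\qquad l\to\infty. \tag{5}
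$$

*For fixed $p$, the ratio $\phi/\pi$ is irrational for all but countably many $E$.*

**Proof:** Replacing $X$ by $-X$ changes the sign of $\phi$, and a half-period shift adds $\pi$ to $\phi$. We may therefore assume that $p>0$ and that $X(0)$ is the left turning point.

Write $\dot X^2=\Psi(X)$, where $\Psi(z)=2(E+\cos z+pz)$. Put $z_0=\arcsin p$, $z_L=-\pi-z_0$ and $z_R=\pi-z_0$. These are the only critical points of $\Psi$ in $[-3\pi/2,3\pi/2]$, and $\Psi$ has no nonreal critical points. The turning points satisfy $z_L<z_-<z_0<z_+<z_R$, and

$$
\Psi(z_0)>0>\Psi(z_R),\qquad \Psi(z_L)=\Psi(z_R)-4\pi p.
$$

*The time map.* Consider the half-strip $z=u+jv$, $|u|\le3\pi/2$, $v>0$. There

$$
\operatorname{Im}\Psi=2(pv-\sin u\sinh v).
$$

With $\vartheta(v)=\arcsin(pv/\sinh v)$, this vanishes exactly on the three curves $u=-\pi-\vartheta$, $u=\vartheta$ and $u=\pi-\vartheta$. They start at $z_L$, $z_0$ and $z_R$.

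On each curve $\Psi$ is real and monotone. It tends to $+\infty$ on the middle curve and to $-\infty$ on the other two. Hence $\Psi$ has no zero in the half-strip. In the four regions cut out by the curves, from left to right, its continuous argument lies in

$$
(\pi,2\pi),\qquad(0,\pi),\qquad(-\pi,0),\qquad(-2\pi,-\pi).
$$

Define $t(z)=\int_{z_-}^z\Psi^{-1/2}$ with this branch. Uniformly as $v\to\infty$, we have $\Psi^{-1/2}\sim e^{jz/2}$. Thus $t$ has a limit $t_*$, and

$$
t-t_*\sim-2je^{jz/2},\qquad \sin(z+\beta)\sim-2je^{-j\beta}(t-t_*)^{-2}. \tag{6}
$$

On both vertical sides, $\frac{d}{dv}\operatorname{Im}t=\operatorname{Re}\Psi^{-1/2}<0$. Together with (6), this gives a constant $c>0$ with

$$
\operatorname{Im}(t-t_*)\ge ce^{-v/2}\qquad(u=\pm3\pi/2,\ v\ge0). \tag{7}
$$

*The coefficients.* The $l$-th coefficient equals

$$
\frac{2\omega}{\pi}\operatorname{Re}\int_{z_-}^{z_+}\sin(z+\beta)\,e^{jl\omega t(z)}\,t'(z)\,dz .
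$$

Deform the path so that it runs along the real axis to $-3\pi/2$, up to height $2\log(l\omega)$, across the half-strip, down to $3\pi/2$, and back to $z_+$.

On the real pieces adjacent to $z_\pm$ where $\Psi<0$, the differential $dt$ is imaginary and $\omega\operatorname{Re}t\in\{0,\pi\}$. These pieces contribute nothing to the real part. Any remaining real piece has $\Psi>0$ and ends at a corner. On it $\operatorname{Im}t$ is constant and exceeds $\operatorname{Im}t_*$ by (7), so its contribution is exponentially smaller than $|e^{jl\omega t_*}|$.

On the other three sides put $\zeta=l\omega(t-t_*)$. By (6), (7) and dominated convergence, their contribution is

$$
-2je^{-j\beta}\,l\omega\,e^{jl\omega t_*}\Big(\int_{\mathcal H}\zeta^{-2}e^{j\zeta}\,d\zeta+o(1)\Big).
$$

The contour $\mathcal H$ comes in along $\arg\zeta=-5\pi/4$, passes below zero, and leaves along $\arg\zeta=\pi/4$. By the residue theorem the integral is $-2\pi$. This proves (5) with $\phi=\omega\operatorname{Re}t_*$ and $\lambda=\omega\operatorname{Im}t_*$. The coefficients tend to zero for both $\beta=0$ and $\beta=\pi/2$, so $\lambda>0$.

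*Irrationality.* Integrating from $z_-$ to $z_L$ and then up the left curve gives

$$
\operatorname{Re}t_*=\int_0^\infty|\Psi(-\pi-\vartheta(v)+jv)|^{-1/2}\,dv.
$$

On this curve $|\Psi|>4\pi p$, and $|\Psi|$ grows exponentially. So $\operatorname{Re}t_*$ is positive, bounded and analytic in $E$. The frequency $\omega$ is positive and analytic in $E$, and tends to zero at the separatrix. Thus $\phi$ is analytic and nonconstant, which proves the last claim. $\Box$

Suppose now that line $(1,2)$ has loss angle $\alpha>0$, and that $x_1-x_2$ differs by a constant from a solution $X$ with $\phi/\pi$ irrational. Let $A_l$ and $A_l'$ be the cosine coefficients of $f_{12}(x_1-x_2)$ and $f_{21}(x_2-x_1)$. Up to additive constants, these two functions are $Y_{12}\sin(X+\beta)$ and $-Y_{12}\sin(X+\beta+2\alpha)$ for some $\beta$. Choose integers $N\to\infty$ with $N\phi-\beta\to\alpha$ modulo $2\pi$. Then (5) gives

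$$
A_N'/A_N\to1,\qquad \sum_{l\ge2}\big(|A_{lN}|+|A'_{lN}|\big)=o(|A_N|). \tag{8}
$$

A lossless line has $A_l'=-A_l$ for all $l$. The next lemma turns the reversed sign in (8) into an oscillation.

**Lemma 3:** *The conclusion of Theorem 2 holds if the equilibrium is balanced, line $(1,2)$ is lossy, and bus 3 is adjacent to bus 2 but not to bus 1.*

**Proof:** For $i\in\{1,3\}$, freeze all other angles at the entries of a small vector $y$. The equation $m\ddot x_i+F_i(x)=F_i(y)$ is then a pendulum with torque, since a sum of sinusoids in $x_i$ is a sinusoid. Let $z_i(t;y,a)$ be its solution starting at rest from $y_i-a$, with $m$ chosen to make the least period $2\pi$. This solution is even in $t$, is smooth in $(y,a)$, and equals $y_i-a\cos t+O(a^2)$.

*Step 1: the swing of bus 1.* Put $q(y,a)=\langle F(z_1,y_2,\dots,y_n)\rangle$. By (2), the equation $q(y,a)=sD^*$ has a solution with $y,s=O(a^2)$. By (3), for small $a>0$,

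$$
s\,\kappa^TD^*=\tfrac12a^2\kappa^TQ(e_1,e_1)+O(a^3)>0.
$$

Fix such a small $a$ and this $s$. Now perturb $y_1$ so that the torque $p$ of the first pendulum is nonzero, and then perturb $a$ so that $\phi/\pi$ is irrational. These changes can be arbitrarily small. Thus $q/s$ stays positive and within $\varepsilon/2$ of $D^*$, and (8) applies.

*Step 2: the resonator.* For $N$ from (8), $\psi=\pm\pi/2$ and $0<b\le b_0$, consider the motion

$$
x_1=z_1(t;y,a),\qquad x_3=z_3(Nt-\psi;y,b),\qquad x_i=y_i\quad(i\ne1,3). \tag{9}
$$

Buses 1 and 3 are not adjacent, so each still solves its pendulum equation. The mean powers $q_i=\langle F_i\rangle$ change by $O(b^2)$, independently of $N$, and $q_1,q_3$ do not change. Fix $b_0$ small enough that (9) and $q/s$ remain within the required tolerances.

*Step 3: releasing the other buses.* Let $\mu_2=\mu$ and $\mu_i=\mu^2$ for $i>3$. Consider

$$
\begin{aligned}
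&m_i\ddot x_i+d_i\dot x_i+F_i(x)=q_i, && i=1,3,\\
&\ddot x_i=-\mu_i\big[(d_1/q_1)\,q_i\dot x_i+F_i(x)-q_i\big], && i\ne1,3.
\end{aligned} \tag{10}
$$

Keep $q_1$, $q_3$, all initial angles, and $\sqrt{m_i}\,\dot x_i(0)$ for $i=1,3$ as in (9). The unknowns and the conditions for periodicity are as follows.

- For $i=1,3$, the unknowns are $m_i$ and $d_i$. We require $(x_i,\sqrt{m_i}\dot x_i)$ to return at time $2\pi$.
- For $i\ne1,3$, the unknowns are $\dot x_i(0)$ and $q_i$. We require $x_i(2\pi)=x_i(0)$ and $q_i=\langle F_i\rangle$.

At $\mu=0$, the motion (9) with $d_1=d_3=0$ satisfies these conditions. Their Jacobian there is block triangular with invertible blocks. Indeed, $x_i(2\pi)-x_i(0)=2\pi\dot x_i(0)$ for $i\ne1,3$. For $i=1,3$, changing $m_i$ moves the endpoint along the pendulum orbit, while changing $d_i$ changes its energy at the nonzero rate $-\int_0^{2\pi}\dot x_i^2$. The remaining conditions determine the $q_i$.

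Hence (10) has a $2\pi$-periodic solution for small $\mu$. It is smooth in $(\mu,b)$ for $b$ in any compact subinterval of $(0,b_0]$.

*Step 4: the signs of the dampings.* Multiply (10) by $\dot x_i$ and average. Since $\langle(\dot x_i-\dot x_k)f_{ik}\rangle=0$,

$$
d_i\langle\dot x_i^2\rangle=-\sum_{k\sim i}\langle\dot x_kf_{ik}\rangle,\qquad i=1,3.
$$

Along (9), let $B_l$ and $B_l'$ be the coefficients of $\cos l(Nt-\psi)$ in $f_{32}$ and $f_{23}$. We have $\dot x_k=O(\mu^2)$ for $k>3$, and

$$
\dot x_2=-\mu\sum_{l\ge1}\Big[\frac{A_l'}{l}\sin lt+\frac{B_l'}{lN}\sin l(Nt-\psi)\Big]+O(\mu^2).
$$

Therefore $d_i\langle\dot x_i^2\rangle=\mu W_i+O(\mu^2)$, where

$$
W_1=-\sum_{l\ge1}\frac{A_{lN}B_l'\sin l\psi}{2lN},\qquad W_3=\sum_{l\ge1}\frac{A'_{lN}B_l\sin l\psi}{2lN}.
$$

For small $b_0$ we have $-B_1\asymp B_1'\asymp b$, and all $B_l,B_l'$ are uniformly $O(b)$. Choose $\psi$ so that $A_N\sin\psi<0$. By (8), for large $N$ both $W_1$ and $W_3$ are positive and of order $|A_N|b/N$, uniformly in $N$ and $b$.

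*Step 5: matching the gains.* Since $\langle\dot x_3^2\rangle\asymp N^2b^2$, we obtain $\lim_{\mu\to0}d_1/d_3\asymp N^2b^2$. Fix $N$ so large that this limit exceeds $q_1/q_3$ at $b_0$. It is below $q_1/q_3$ at some $b_1\in(0,b_0)$.

For every small $\mu>0$, the intermediate value theorem now gives $b\in(b_1,b_0)$ with $d_1/q_1=d_3/q_3>0$. Then (10) is (4) with $D=q/s$, $\gamma=sd_1/q_1=O(\mu)$, and $m_i=1/\mu_i$ for $i\ne1,3$. Lemma 1 completes the proof. $\Box$

On a triangle the two swinging buses cannot be decoupled. We use a rotating wave instead.

**Lemma 4:** *The conclusion of Theorem 2 holds if the equilibrium is balanced and buses $1,2,3$ form a triangle containing a lossy line.*

**Proof:** Choose $r_i>0$ such that $\kappa_iw_{ik}r_ir_k=1$ on the triangle. We seek a $2\pi$-periodic solution $x=y+au$ of (4) with $y_n=0$, $\langle u\rangle=0$, and

$$
u_i=r_i\cos(t+\varphi_i)+h_i(t),\qquad i\le3.
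$$

Here $\varphi_3=2\pi$, and $h_i$ contains only harmonics of order at least two. Put $m_i=1/\mu$ for $i>3$, and $G=a^{-1}[F(y+au)-\langle F(y+au)\rangle]$. The zero-mean part of (4) is

$$
m_i\ddot u_i+\gamma D_i\dot u_i+G_i=0\quad(i\le3),\qquad \ddot u_i+\mu(\gamma D_i\dot u_i+G_i)=0\quad(i>3). \tag{11}
$$

These equations are analytic, also at $a=0$, as maps from periodic $H^2$ to zero-mean $L^2$.

*The oscillating part.* At $y=0$ and $a=\mu=0$, take $h=0$ and $u_i=0$ for $i>3$. The first harmonic of (11) reads

$$
L_{ii}-m_i+j\gamma D_i=\frac1{\kappa_ir_i^2}\sum_{k\le3,\ k\ne i}e^{j(\varphi_k-\varphi_i)}.
$$

It is solved by $\varphi_i=2\pi i/3$, $\gamma=0$ and $m_i=L_{ii}+1/(\kappa_ir_i^2)$.

The derivative of (11) with respect to the unknowns is block triangular. For $i>3$ its block is $d^2/dt^2$ on zero-mean functions. For a harmonic $l\ge2$ on the triangle, its block is strictly diagonally dominant because $m_i>L_{ii}$. For the imaginary part of the first harmonic, a null vector satisfies

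$$
2\kappa_ir_i^2D_i\,\Delta\gamma+\sum_{k\le3}(\Delta\varphi_k-\Delta\varphi_i)=0 .
$$

Summing over $i$ gives $\Delta\gamma=0$, and then $\Delta\varphi=0$. The real part determines the $m_i$.

So (11) has a locally unique solution, analytic in $(y,a,D,\mu)$ near $(0,0,D^*,0)$. Denote its damping by $\gamma(y,a,D,\mu)$.

*The function $\gamma(y,0,D^*,0)$ is not identically zero.* Where it vanishes, the first harmonic gives $\sum_{k\le3}w_{ik}(y)J_{ik}=0$. Here $w_{ik}(y)$ are the weights at $\theta^0+y$, and the numbers $J_{ik}=r_ir_k\sin(\varphi_k-\varphi_i)$, $i\ne k$, are antisymmetric and nonzero. Multiplying the three relations shows that the triangle is balanced at $\theta^0+y$.

If this held for all small $y$, analyticity would give

$$
\prod_e\cos(\delta_e-\alpha_e)=\prod_e\cos(\delta_e+\alpha_e)
$$

for all angles $\delta_e$ around the triangle that sum to zero. Set $\delta_e=\pi/2+\alpha_e$ on a lossy line. The left side vanishes. The right side does not, for a generic choice of the remaining free angle. This is a contradiction.

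*The mean part.* Put $y=a^2\eta$ and $s=a^2\sigma$, and divide $\langle F\rangle=sD$ by $a^2$. At $a=\mu=0$ this gives

$$
L\eta+\langle Q(u,u)\rangle=\sigma D,
$$

where $u$ does not depend on $D$. By (2) there is an analytic solution $(\eta,\sigma)(D,a,\mu)$, and $\sigma>0$ by (3).

At $a=\mu=0$, the map $D\mapsto\sigma D$ is a submersion onto a hyperplane parallel to the range of $L$. Hence, for $\mu=0$ and small $a>0$, the map $(D,a)\mapsto(y,a)$ is open.

Suppose that, for $\mu=0$, the damping $\gamma$ vanished for all $D$ near $D^*$ and all small $a>0$. Equations (11) do not involve $D$ when $\gamma=0$. By uniqueness, $\gamma(y,a,D^*,0)$ would then vanish on an open set, and hence identically. We have just excluded this.

Thus $\gamma\ne0$ for some $(D,a)$ arbitrarily close to $(D^*,0)$ with $a>0$. This persists for small $\mu>0$, and Lemma 1 applies. $\Box$

The remaining case rests on a linear instability, of the kind found in [1, Lemma 3]. We use the following form of the Hopf theorem [17, 18]. Consider a smooth one-parameter family of vector fields with an equilibrium whose Jacobian is invertible. Suppose that imaginary eigenvalues occur at an isolated parameter value, and that the number of eigenvalues with positive real part changes there. Then nonconstant periodic orbits accumulate at the equilibrium as the parameter approaches that value.

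**Lemma 5:** *The conclusion of Theorem 2 holds, with $D=D^*$, if the equilibrium is not balanced.*

**Proof:** A shortest unbalanced cycle has no chord. Let $p_+\ne p_-$ be its two weight products, and let $A$ be the corresponding principal block of $L$. Let $S$ have the same diagonal as $A$ and off-diagonal entries $-\sqrt{w_{ik}w_{ki}}$. Expanding determinants gives, for every diagonal $Z$,

$$
\det(A-Z)=\det(S-Z)-(\sqrt{p_+}-\sqrt{p_-})^2. \tag{12}
$$

Proper principal blocks of $S$ are diagonally similar to those of $A$, so they are nonsingular M-matrices. The Schur complement $S'$ of $S$ onto any three buses of the cycle therefore has positive diagonal and negative off-diagonal entries. Write the latter as $-c_ic_k$. Put $m_i=S'_{ii}+c_i^2$ on these three buses and $m_i=0$ on the rest of the cycle.

Then $S'=\operatorname{diag}(m_i)-cc^T$. With $Z=\lambda\operatorname{diag}(m_i)$, expression (12) becomes

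$$
C(1-\lambda)^2(\lambda_0-\lambda)-(\sqrt{p_+}-\sqrt{p_-})^2,\qquad C>0,\quad\lambda_0<1.
$$

This cubic is negative on $[\lambda_0,\infty)$ and has negative derivative to the left of $\lambda_0$. It therefore has two nonreal roots.

Now make the zero values $m_i$ small and positive, and give the buses off the cycle large values $m_i$. By continuity of roots, $M^{-1}L$ has a nonreal eigenvalue, where $M=\operatorname{diag}(m_i)$. Hence $\det(\zeta^2M+L)$ has a root with positive real part.

Take $T_i=Tm_i/D_i^*$. After scaling the eigenvalues by $\sqrt T$, the characteristic equation is

$$
\det\big(\zeta^2M+\zeta T^{-1/2}\operatorname{diag}(D^*)+L\big)=0.
$$

So the equilibrium is linearly unstable for large $T$. It is exponentially stable when $2T_iL_{ii}\le D_i^*$ for all $i$ [19, Theorem 1], and hence for small $T$.

By (2), the Jacobian on angle differences and frequencies is always invertible. The product of the pairwise sums of its eigenvalues is analytic in $T$ and nonzero for small $T$. Imaginary eigenvalues thus occur only at isolated values of $T$, and the Hopf theorem applies at one of them. $\Box$

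**Proof of Theorem 2:** By Lemma 5 we may assume that the equilibrium is balanced. Take a lossy line. Since the network is connected and $n\ge3$, a third bus is adjacent to one of its ends. If that bus is adjacent to both ends, apply Lemma 4. Otherwise apply Lemma 3. $\Box$

Call a continuous function of the state an *energy function* on a set if it is nonincreasing along solutions in the set, and nonconstant along every non-equilibrium solution that stays there. The function may depend on the tuning in any way. A set containing a sustained oscillation has no energy function, so Theorem 2 and the proof of Theorem 1 give the following.

**Corollary 1:** *The equilibrium has a neighborhood on which (1) admits an energy function for every tuning if and only if all lines are lossless.*

**Discussion:** Three buses are necessary in Theorem 2. Suppose that $n=2$ and $T_1\le T_2$. Put $z=x_1-x_2$ and $y=-D_1\dot x_1$, so that $T_1\dot y=f_{12}(z)-y$. Consider a periodic solution that stays where $f_{12}$ is increasing. Averaging $\dot z(T_2\ddot z+\dot z)$ gives

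$$
\langle\dot z^2\rangle=-\frac{T_2-T_1}{D_1T_1^2}\big\langle(z-f_{12}^{-1}(y))(f_{12}(z)-y)\big\rangle\le0 .
$$

Hence $z$ is constant, whatever the losses.

### 3.3 Stability Analysis of Lossy Radial Microgrids

A radial equilibrium is exponentially stable for every tuning. We now show that it can coexist with a nearby attractor. Part of the result uses the light-loading condition

$$
0<\tau_{12}<3\tau_{21}. \tag{13}
$$

This holds for a lossy line whenever $0\le\delta_{12}<\alpha_{12}$, and also for small negative $\delta_{12}$.

**Theorem 3:** *Let the network be radial, let line $(1,2)$ be lossy, and let bus 2 have another neighbor 3.*

*(a) Suppose that $\delta_{12}\ne\alpha_{12}$. For every $\varepsilon>0$ there is a nonempty open set of tunings for which (1) has an exponentially orbitally stable sustained oscillation of size less than $\varepsilon$. This oscillation attracts a solution with $|x(0)|<\varepsilon$ and $\dot x(0)=0$.*

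*(b) Suppose that (13) holds. There is $\rho>0$, independent of $\varepsilon$, such that the conclusion of (a) also holds with an oscillation of size at least $\rho$.*

**Proof:** We use Fenichel's theorem [15]. A compact, exponentially attracting invariant manifold, along which the flow has no exponential growth or decay, persists under small perturbations as a locally invariant manifold. It has any prescribed finite smoothness, also in the parameter. Nearby solutions exponentially approach nearby solutions on it, as long as the latter stay away from its boundary.

*Step 1: a planar return map.* First let $n=3$, and write $m_i=D_iT_i$. Take $m_1=1$, $m_2=1/\mu$ and $D_1=\mu^2\sigma$. The positive constants $\sigma,m_3,D_2,D_3$ will be fixed before $\mu\to0$. Put $z=x_1-x_2$, $u=x_3-x_2$, $\Omega=\dot x_2$ and $g(z)=f_{21}(-z)$. Then

$$
\begin{aligned}
&\ddot z+f_{12}(z)=-\dot\Omega-\mu^2\sigma(\dot z+\Omega),\\
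&m_3(\ddot u+\dot\Omega)+D_3(\dot u+\Omega)+f_{32}(u)=0,\\
&\dot\Omega=-\mu\,[D_2\Omega+g(z)+f_{23}(-u)].
\end{aligned}
$$

Define $u_0(\Omega)$ near zero by $f_{32}(u_0)=-D_3\Omega$. At $\mu=0$, Fenichel's theorem applies to the manifold $u=u_0(\Omega)$, $\dot u=0$, restricted to small swings of $z$. On the perturbed manifold consider the return map to the section $z=-a<0$, $\dot z=0$.

The function $H=\frac12\dot z^2+\int_0^z(f_{12}-\mu g)$ increases with $a$ on this section, and

$$
\dot H=\mu\dot z\,[D_2\Omega+f_{23}(-u)]-\mu^2\sigma\dot z(\dot z+\Omega). \tag{14}
$$

During one return the bracket is constant up to $O(\mu)$, and $\int\dot z\,dt=O(\mu)$. So the return map has the smooth form

$$
a\mapsto a+\mu^2\mathcal A(a,\Omega,\mu),\qquad \Omega\mapsto\Omega+\mu\mathcal B(a,\Omega,\mu).
$$

At $\mu=0$, the function $\mathcal B$ is minus the period times $D_2\Omega+\langle g\rangle+f_{23}(-u_0(\Omega))$. It has negative $\Omega$-derivative and a unique zero $\Omega_0(a)$. The two terms involving $\Omega$ have the same sign, and $\langle g\rangle=O(a^2)$. Hence

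$$
|u_0(\Omega_0(a))|\le Ca^2\min(1,D_3/D_2). \tag{15}
$$

*Step 2: the amplitude drift.* Let $\omega(a)$ be the frequency of the free swing, and put $\omega_l=l\omega$. Let $z_l$ and $g_l$ be the cosine coefficients of $z$ and $g(z)$ along that swing. At $\Omega=\Omega_0(a)$, put $\tilde w_{32}=f_{32}'(u_0)$ and $\tilde w_{23}=f_{23}'(-u_0)$.

Up to constants and $O(\mu^2)$, we then have $\Omega=\mu\dot\xi$ and $u=\mu(\chi-\xi)$. Here $\xi=\sum_{l\ge1}g_l\omega_l^{-2}\cos\omega_lt$, and $\chi$ is the periodic solution of

$$
m_3\ddot\chi+D_3\dot\chi+\tilde w_{32}(\chi-\xi)=0.
$$

By (14), $\mathcal A(a,\Omega_0(a),0)$ is a positive multiple of $R(a)-\sigma\langle\dot z^2\rangle$, where $R=\langle\dot z\,[D_2\dot\xi+\tilde w_{23}(\xi-\chi)]\rangle$. Evaluating harmonic by harmonic gives

$$
R(a)=\frac12\sum_{l\ge1}z_lg_l\left[D_2+\frac{\tilde w_{23}\tilde w_{32}D_3}{(\tilde w_{32}-m_3\omega_l^2)^2+D_3^2\omega_l^2}\right]. \tag{16}
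$$

The sum $\frac12\sum_{l\ge1}z_lg_l$ is the covariance of $z$ and $g(z)$. It is negative and of order $a^2$, because $g$ is decreasing.

*Step 3: a sign change gives an attractor.* Suppose that $R(a_1)>0>R(a_2)$ with $a_1<a_2$. By Sard's theorem, choose a small regular value $\sigma>0$ of $R/\langle\dot z^2\rangle$. Let $a_*\in(a_1,a_2)$ be the first point where this ratio equals $\sigma$. Its slope there is negative. The implicit function theorem, applied to $\mathcal A=\mathcal B=0$, gives a fixed point within $O(\mu)$ of $(a_*,\Omega_0(a_*))$.

Use the coordinates $a$ and $e=\Omega-\Omega_0(a)$. Near the fixed point the Jacobian of the return map is

$$
\begin{pmatrix}1-\mu^2(k_1+o(1))&O(\mu^2)\\ \mu\,o(1)&1-\mu(k_2+o(1))\end{pmatrix},\qquad k_1,k_2>0,
$$

where $o(1)$ tends to zero with $\mu$ and the size of the neighborhood. For large $C'$, the map is thus a contraction in the norm $\max(|\Delta a|,C'|\Delta e|)$, on a ball whose radius does not depend on $\mu$.

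The rest state $z=-a_1$, $u=0$ lies on the unperturbed manifold. It therefore follows an orbit of the return map that starts within $O(\mu)$ of $(a,\Omega)=(a_1,0)$. Each return replaces $|e|$ by at most $(1-c\mu)|e|+C\mu^2$. After $O(\mu^{-1}\log\mu^{-1})$ returns, $e=O(\mu)$ and $a$ has moved by $o(1)$. From then on, $a$ increases by at least $c\mu^2$ per return until the orbit enters the ball. So the solution converges to an exponentially stable oscillation with amplitude close to $a_*$.

*Step 4: part (a).* The pendulum torque is $p=\sin(\delta_{12}-\alpha_{12})\ne0$. In the notation of (8), $z_l=A_l/\omega_l^2$ and $g_l=A_l'$. So there are an arbitrarily small $a_1$ and an integer $N$ with $z_Ng_N>0$ at $a_1$.

Put $D_2=1$ and $m_3=w_{32}/(N\omega(a_1))^2$. Since $\omega$ is analytic and nonconstant, we can choose $a_2>a_1$ nearby with $N\omega(a_1)/\omega(a_2)\notin\mathbb Z$.

Now let $D_3\to0$. By (15), $\tilde w_{32}=w_{32}+O(D_3)$. At $a_1$, the $N$-th term of (16) is at least $c/D_3$ and the rest is bounded. At $a_2$, expression (16) tends to the negative covariance. Hence Step 3 applies for small $D_3$.

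*Step 5: part (b).* The standard small-amplitude expansion [20] gives, up to $O(a^3)$,

$$
z_2=\frac{\tau_{12}}{12}a^2,\qquad g_2=\frac{w_{21}(3\tau_{21}-\tau_{12})}{12}a^2,\qquad \frac{\omega^2}{w_{12}}=1-\frac{3+5\tau_{12}^2}{24}a^2 .
$$

By (13), $z_2g_2\asymp a^4$. Put $m_3=w_{32}/(4w_{12})$ and $D_2=\Lambda D_3$. For large $\Lambda$ and $a\le a_0$ with $a_0$ small, (15) shows that $\tilde w_{32}-m_3\omega_2^2\asymp a^2$. The corresponding differences for $l\ne2$ are bounded away from zero. Consequently

$$
c-C\Lambda a^2\le R(a)/D_3\le C-c\Lambda a^2\qquad(\sqrt{D_3}\le a\le a_0),
$$

with positive constants independent of $\Lambda$ and $D_3$.

Fix $\Lambda$ so large that the upper bound is negative at $a_0$. Then $R>0$ on $[\sqrt{D_3},2\rho]$ for some $\rho>0$ independent of $D_3$. Apply Step 3 with $a_1=\sqrt{D_3}<\min(\varepsilon,\rho)$ and $a_2=a_0$. Choosing $\sigma$ small enough gives $a_*>2\rho$.

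*Step 6: larger trees.* Deleting lines $(1,2)$ and $(2,3)$ leaves three trees, rooted at buses 1, 2 and 3. Set $D_i=T_i=\eta$ for $i>3$, and let $v_i$ be the deviation of $x_i$ from that of its root. The variables $v_i$ and $\eta\dot x_i$ are fast.

In the time $t/\eta$, their limiting equation is $v_i''+v_i'+F_i(v)=0$, with $v=0$ at the roots. Its zero solution is exponentially stable, since the corresponding block of $KL$ is positive definite. At $v=0$ the slow system is the three-bus system above. By Fenichel's theorem, the stable oscillation and the attracted rest state persist for small $\eta$. Both also persist under small changes of the tuning. $\Box$

Finally, we quantify the margin that remains. Fix $D$. Let $r(T)$ be the supremum of the radii $r$ such that, for all filters with $0<T_i\le T$, every solution with $\|(x(0),\dot x(0))\|<r$ converges. In a lossless network, $r(T)$ is bounded away from zero by Theorem 1.

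**Theorem 4:** *Let the equilibrium be balanced, as it is in any radial network. There is $c>0$ such that $r(T)\ge cT^{-1/2}$ for $T\ge1$. Suppose in addition that bus 1 has the single neighbor 2 and that (13) holds. Then there is $C$ such that $r(T)\le CT^{-1/2}$ for all large $T$. The constants depend on the network, the equilibrium and $D$.*

**Proof:** *Lower bound.* Put $\tilde D=K\operatorname{diag}(D_i)$, $\tilde M=K\operatorname{diag}(D_iT_i)$ and $S=KL$. Let $z$ be $x$ minus its $\tilde D$-weighted mean, and define

$$
V=\tfrac12\dot x^T\tilde M\dot x+\tfrac12z^TSz+\frac1{2T}\Big(z^T\tilde M\dot x+\tfrac12z^T\tilde Dz\Big).
$$

Since $\tilde M\preceq T\tilde D$, we have $V\ge\frac14\dot x^T\tilde M\dot x+\frac12z^TSz$. Thus $V\asymp\|(x,\dot x)\|^2$, uniformly in the filters and in $T\ge1$.

The vector $\dot z$ is a $\tilde D$-orthogonal projection of $\dot x$. Hence $z^T\tilde D\dot z=z^T\tilde D\dot x$ and $\dot z^T\tilde M\dot x\le T\dot x^T\tilde D\dot x$. Using $F(x)=Lx+O(|x|^2)$ and Young's inequality, we obtain

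$$
\dot V\le-\tfrac14\dot x^T\tilde D\dot x-\frac{z^TSz}{2T}+C|x|^4+\frac CT|x|^3 .
$$

This is negative definite when $|x|^2\le c/T$ for a small constant $c$, which proves the lower bound.

*A resonant choice of filters.* Let bus 3 be another neighbor of bus 2. Put $m_i=1/\mu$ for $i\ne1,3$, and $M=\operatorname{diag}(m_i)$. In the limit $\mu=0$, the nonzero eigenvalues of $M^{-1}L$ are $L_{11}/m_1$ and $L_{33}/m_3$. For small $\mu$ we can therefore choose $m_1=L_{11}+O(\mu)$ and $m_3=L_{33}/4+O(\mu)$ so that 1 and 4 are simple eigenvalues. The other eigenvalues lie in $[0,1)$.

The eigenvectors are $v=e_1+O(\mu)$ and $v'=e_3+O(\mu)$. Rows 2 and 1 of $Lv'=4Mv'$ give

$$
v_2'=-\tfrac14\mu w_{23}+O(\mu^2),\qquad v_1'=-\tfrac13v_2'+O(\mu^2).
$$

Only line $(1,2)$ contributes at order $\mu$ to the coefficients

$$
\begin{aligned}
c_1&=v^TKQ(v,v')=-\tfrac23\kappa_1w_{12}\tau_{12}\,v_2'+O(\mu^2),\\
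c_2&=v'^TKQ(v,v)=\tfrac16\kappa_1w_{12}(3\tau_{21}-\tau_{12})\,v_2'+O(\mu^2).
\end{aligned}
$$

By (13), we can fix $\mu>0$ with $c_1c_2<0$.

*Upper bound.* In (4), replace $M$ by $(1+a\nu)M$, and put $x=au$, $\gamma=a\sigma$ and $s=a^2s_0$. This gives

$$
M\ddot u+Lu+a\big[\nu M\ddot u+\sigma\operatorname{diag}(D)\dot u+Q(u,u)-s_0D\big]+O(a^2)=0.
$$

On $2\pi$-periodic functions, $M\,d^2/dt^2+L$ is self-adjoint with respect to $K$. Its kernel is spanned by $\mathbf 1$, $ve^{\pm jt}$ and $v'e^{\pm2jt}$. Prescribe the kernel component of $u$ as $\operatorname{Re}(ve^{jt}+Bv'e^{2jt})$, with $B\in\mathbb C$. The implicit function theorem determines the complementary component, which is $O(a)$.

Put $\bar m_1=v^TKMv$ and $\bar d_1=v^T\tilde Dv$, and define $\bar m_2,\bar d_2$ in the same way from $v'$. After division by $a$, the solvability conditions at $a=0$ are

$$
\begin{aligned}
&2s_0\,\kappa^TD=\kappa^T\big[Q(v,v)+|B|^2Q(v',v')\big],\\
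&-\nu\bar m_1+j\sigma\bar d_1+c_1B=0,\\
&(-4\nu\bar m_2+2j\sigma\bar d_2)B+c_2/2=0.
\end{aligned}
$$

The first two determine $s_0$ and $B$. The last then reduces to $\nu\sigma=0$ and $2\sigma^2\bar d_1\bar d_2-4\nu^2\bar m_1\bar m_2=-c_1c_2/2$. These equations have the nondegenerate solution

$$
\nu=0,\qquad \sigma^2=-\frac{c_1c_2}{4\bar d_1\bar d_2}>0, \tag{17}
$$

which persists for all small $a>0$.

Lemma 1 now gives a sustained oscillation with $T_i\le C_1a^{-2}$, $|x|=O(a)$ and $\dot x=O(a^2)$. Its states have norm $O(a)$ and do not converge. Taking $a=(C_1/T)^{1/2}$ completes the proof. $\Box$

## 4 Examples

The general proofs use widely separated parameters. The first example shows that this is not always needed. Both examples are evaluated from the formulas above, without simulation.

### 4.1 Three-Bus Feeder with a Common Filter

Consider the path 1–2–3 with identical lossy lines and zero line angles. All weights equal some $w$, and every $\tau_{ik}$ equals $\tau=R/X$. Take $D=d\,(1,\frac23,1)$ and a common filter constant $T$.

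With $M=w\operatorname{diag}(1,\frac23,1)$, the eigenvalues of $M^{-1}L$ are 0, 1 and 4. The resonant eigenvectors are $v=(1,0,-1)$ and $v'=(1,-3,1)$, so

$$
c_1=4w\tau,\qquad c_2=-2w\tau,\qquad \bar d_1=2d,\qquad \bar d_2=8d.
$$

By (17), a sustained oscillation exists for all large $T$. The amplitude of its fundamental is asymptotic to

$$
\frac XR\sqrt{\frac{8d}{wT}}=4\sqrt2\,\frac XR\,\zeta,
$$

where $\zeta=\frac12\sqrt{d/(wT)}$ is the damping ratio of the slower oscillatory mode.

### 4.2 Radial Nine-Bus Network

Take the line data and the equilibrium of the radial test system in [1, Table 5], and place an inverter at every bus. Every line has $\alpha\approx26.57^\circ$, and no line is critical. The terminal line $(1,4)$ has $\delta_{14}\approx4.39^\circ$. Hence $\tau_{14}\approx0.41$ and $\tau_{41}\approx0.60$, so (13) holds for this line. Both parts of Theorem 3 apply, and $r(T)\asymp T^{-1/2}$, although the equilibrium is small-signal stable for every tuning.

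## 5 Conclusion

We studied networks of at least three filtered droop inverters at equilibria without critical lines. Energy functions exist on a tuning-independent neighborhood exactly when the network is lossless. A radial topology protects the linearization from losses, but it does not exclude nearby sustained oscillations, including attracting ones. A radius of attraction of order $T^{-1/2}$ always remains in the radial case, and this order is exact when a lossy terminal line is lightly loaded.

The results assume constant voltage magnitudes and an inverter at every bus. Theorems 2 and 3 do not bound the filter constants they require, and Theorem 2 does not assert that its oscillations are stable. Natural next steps are to include general load buses and voltage droop, and to find the order of $r(T)$ when (13) fails.
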